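\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{The Sine Perceptron: Large Margin in the Least Possible Number of Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Sine Perceptron}
\institute{}
\maketitle

\begin{abstract}
The Margitron attains a fraction $1-\epsilon$ of the maximum margin $\gamma_{\rm d}$ in $O(\epsilon^{-1}\ln\epsilon^{-1}\,R^2/\gamma_{\rm d}^2)$ updates, provided a parameter is tuned to $\gamma_{\rm d}$. We remove both the logarithm and the tuning while keeping the classical perceptron update and the incremental setting. We then determine exactly, for every $T$, $R$ and $\gamma_{\rm d}$, the largest margin that a deterministic algorithm taking in one pattern per update can guarantee after $T$ updates, independently of the dimension. It is attained by a perceptron which updates on the worst classified pattern with a sinusoidal learning rate. The optimal number of updates, previously known up to a constant factor, is therefore $(\pi^2/8+o(1))\,\epsilon^{-1}(R^2/\gamma_{\rm d}^2-1)$.
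\end{abstract}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\gd}{\gamma_{\rm d}}
\newcommand{\nrm}[1]{\left\|#1\right\|}

\section{Introduction}
Generalisation bounds for linear classifiers improve with the margin \cite{Vap}, and so it matters how much work a large margin costs. For patterns of length at most $R$ with maximum margin $\gd$, the Perceptron \cite{Ros,Nov} finds a separating hyperplane in at most $R^2/\gd^2$ updates but promises no margin. The guarantee of the Perceptron with margin \cite{DH,KM} stops at $\gd/2$.

Several incremental algorithms reach a margin $(1-\epsilon)\gd$ for any $\epsilon>0$. ROMMA \cite{LL} and ALMA \cite{Gen} do so in $O(\epsilon^{-2}R^2/\gd^2)$ updates by changing the update rule. The Margitron of Panagiotakopoulos and Tsampouka \cite{PT1} keeps the classical rule and needs $O(\epsilon^{-1}\ln\epsilon^{-1}\,R^2/\gd^2)$ updates when its threshold is set as a function of $\gd$. Later algorithms which keep the rule and need no such tuning have bounds growing like $(R/\gd)^{1/\epsilon}$ \cite{PT2,MNPY}. Weight shrinking \cite{PT3} gives the order of the Margitron with tuning and that of ALMA without it.

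The best known order, $\epsilon^{-1}R^2/\gd^2$, comes from convex optimisation. It is attained by Gilbert's algorithm \cite{Gil,Cla,GJ} and by subgradient methods for strongly convex functions \cite{RSS,LSB,GL}, all of which look for the worst classified pattern at each step. Lazy conditional gradient methods \cite{BPZ} attain it with any sufficiently bad pattern and a line search. This order is optimal \cite{NY,GJ}, but the explicit upper and lower bounds known to us for reaching a given margin are at least a factor of $4$ apart as $\epsilon\to0$. Exactly optimal methods are known for Lipschitz convex minimisation \cite{DT,ZG,ZoG}. Applied to the margin, however, their guarantee gives only the order $\epsilon^{-2}$.

We address two questions. The first is whether the classical update, with the patterns presented in an arbitrary order and $\gd$ unknown, can attain the optimal order. We show that it can, with a leading constant arbitrarily close to $1.573\ldots$ (Theorem~\ref{th1}). The second is how large a margin can be guaranteed after $T$ updates when any rule is allowed. Our main result is the exact answer. A perceptron with a sinusoidal learning rate has a guarantee (Theorem~\ref{th2}) which coincides, for every $T$, $R$ and $\gd$, with what an explicit training set permits (Theorem~\ref{th3}). The optimal leading constant turns out to be $\pi^2/8=1.233\ldots$ (Theorem~\ref{th4}).

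The setting and the two algorithms are described in Section 2 and analysed in Section 3. Section 4 compares the bounds with earlier ones and Section 5 concludes.

\section{The Algorithms}
We use the setting of \cite{PT1}. The patterns $\vec y_1,\dots,\vec y_m$ have been augmented to account for the bias and multiplied by their labels, and $\nrm{\vec y_k}\le R$ for all $k$. For a weight vector $\vec a$ let
\[
\mu(\vec a)\equiv\min_k\,\vec a\cdot\vec y_k\enspace,\qquad
\gamma'(\vec a)\equiv\max\{\mu(\vec a),0\}/\nrm{\vec a}\enspace,
\]
with $\gamma'(\vec 0)\equiv0$. When positive, $\gamma'(\vec a)$ is the directional margin of $\vec a$. Its maximum $\gd$ is attained by a unit vector $\vec u$, so that
\begin{equation}\label{gamma}
\vec u\cdot\vec y_k\ge\gd\quad\forall k\enspace.
\end{equation}
We assume $0<\gd<R$, since for $\gd=R$ all patterns coincide. The required fraction of $\gd$ is denoted by $f=1-\epsilon\in(0,1)$.

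Three elementary properties of $\mu$ will be used. For $p,q\ge0$ and $A>0$
\begin{align}
\mu(p\vec a+q\vec a')&\ge p\,\mu(\vec a)+q\,\mu(\vec a')\enspace,\label{super}\\
\mu(\vec a)&\le\gd\,\vec u\cdot\vec a\enspace,\label{hull}\\
2A\,\mu(\vec a)-\nrm{\vec a}^2&\le A^2\gamma'(\vec a)^2\enspace.\label{amgm}
\end{align}
The first is immediate and the third follows from $(A\gamma'(\vec a)-\nrm{\vec a})^2\ge0$. For the second let $\vec x$ be the point of least norm in the convex hull of the patterns. Then $\vec x\cdot\vec y_k\ge\nrm{\vec x}^2$ for all $k$, whence $\gd\ge\nrm{\vec x}\ge\vec u\cdot\vec x\ge\gd$. Thus $\gd\vec u=\vec x$ is a convex combination of patterns, which gives (\ref{hull}).

\subsubsection{The $r$-margitron.}
The first algorithm is a margitron with a rising threshold. It has one parameter $\delta>0$, which may be fixed once and for all, e.g.\ $\delta=1/4$. We write
\[
\kappa\equiv(1+\delta)R^2
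\]
and let $\xi=3.146\ldots$ be the root larger than $1$ of $\xi-\ln\xi=2$. The first update sets $\vec a_1$ equal to any pattern, and two scalars are initialised as $\lambda=-(2+\delta)R^2$ and $\beta=0$. The patterns are then presented in epochs. An epoch is any finite sequence containing every pattern. The classical update
\begin{equation}\label{update}
\vec a_{t+1}=\vec a_t+\vec y_k
\end{equation}
is made whenever the presented pattern satisfies
\begin{equation}\label{cond}
2\,\vec a_t\cdot\vec y_k\le\nrm{\vec a_t}^2/t+\lambda t+(1+2\delta)R^2\enspace.
\end{equation}
An epoch without updates is called clean, and it reveals $\gamma'(\vec a_t)$. After a clean epoch $\lambda$ is increased by $\delta R^2/t$. If moreover $\gamma'(\vec a_t)>\beta$, the vector $\vec a_t$ is stored and $\beta$ is set to $\gamma'(\vec a_t)$. The algorithm returns the last stored vector as soon as
\begin{equation}\label{stop}
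(1-f^2)\beta^2t\ge f^2\xi\kappa\enspace.
\end{equation}
The accuracy enters only through (\ref{stop}), and $\gd$ does not enter at all.

Condition (\ref{cond}) combines the dynamic threshold $\nrm{\vec a_t}^2/t$ of \cite{PT2} with a threshold growing with $t$, as in the $t$-margitron \cite{PT1}. Tightening a condition when no pattern satisfies it is familiar from the successive runs of \cite{PT1,PT2} and from \cite{BPZ}. Storing the best vector is Gallant's pocket device \cite{Gal}.

\subsubsection{The sine perceptron.}
The second algorithm is given a number $T\ge1$ of updates and a frequency $\omega$, with
\[
n\equiv T+1\enspace,\qquad 0<\omega\le\frac{\pi}{2n}\enspace.
\]
It starts from $\vec a_0=\vec0$. For $t=1,\dots,T$ it selects any pattern $\vec y_{k_t}$ with $\vec a_{t-1}\cdot\vec y_{k_t}=\mu(\vec a_{t-1})$ and sets
\begin{equation}\label{sine}
\vec a_t=\vec a_{t-1}+\eta_t\,\vec y_{k_t}\enspace,\qquad
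\eta_t\equiv\sin\omega\,\cos^{t-1}\!\omega\;\sin\bigl((n-t)\omega\bigr)\enspace.
\end{equation}
It returns $\vec a_T$. With $\omega=\pi/(2n)$ it uses neither $R$ nor $\gd$.

\subsubsection{Single-pattern algorithms.}
To speak of optimality we need a class of competitors. We use the two operations of the one-sided oracle of Kornowski and Shamir \cite{KS}. A \emph{scan} with a vector $\vec a$ returns all the numbers $\vec a\cdot\vec y_k$. An \emph{extraction} returns the pattern with a chosen index. A \emph{single-pattern algorithm} is a deterministic terminating algorithm which accesses the training set only through these operations. It may know $R$, $\gd$ and the lengths of the patterns, its memory and computation are unrestricted, and it may return any vector.

Scans with vectors in the span of the patterns already extracted are unlimited. The number of other scans must be bounded by some $Q$ independent of the dimension. The perceptron-like algorithms of Section 1, Gilbert's algorithm and the two algorithms above belong to this class with $Q=0$, and each of their updates costs at most one extraction.

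\section{Theoretical Analysis}
\begin{lemma}\label{lem1}
For the $r$-margitron let
\[
N_t\equiv\nrm{\vec a_t-\gd t\,\vec u}^2/t\enspace,\qquad G\equiv t(\gd^2-\lambda)\enspace.
\]
Every update from $\vec a_t$ to $\vec a_{t+1}$ satisfies
\begin{equation}\label{step}
(t+1)(N_{t+1}-N_t)\le\lambda t+2\kappa-(t+1)\gd^2\le2\kappa-G\enspace,
\end{equation}
with $G$ evaluated before the update. Moreover, throughout the run
\begin{equation}\label{inv}
N_t\le\kappa\enspace,\qquad G\ge N_t+\kappa\enspace,\qquad\lambda+\kappa/t\le\beta^2\enspace.
\end{equation}
\end{lemma}
\begin{proof}
We have $N_t=\nrm{\vec a_t}^2/t-2\gd\vec u\cdot\vec a_t+\gd^2t$. By (\ref{update}) and (\ref{cond})
\[
(t+1)\left(\frac{\nrm{\vec a_{t+1}}^2}{t+1}-\frac{\nrm{\vec a_t}^2}{t}\right)
=2\,\vec a_t\cdot\vec y_k-\frac{\nrm{\vec a_t}^2}{t}+\nrm{\vec y_k}^2\le\lambda t+2\kappa\enspace.
\]
By (\ref{gamma}) the sum of the other two terms of $N_t$ decreases by at least $\gd^2$. This proves (\ref{step}).

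We prove (\ref{inv}) by induction over updates and clean epochs. Initially $N_1\le R^2-\gd^2$, $G=\gd^2+R^2+\kappa$ and $\lambda+\kappa=-R^2$, so (\ref{inv}) holds.

At an update, (\ref{step}) and $G\ge N_t+\kappa$ give $N_{t+1}-N_t\le(\kappa-N_t)/(t+1)$, whence $N_{t+1}\le\kappa$. The quantity $G$ grows by $G/t\ge\kappa/t$, which exceeds $N_{t+1}-N_t$. The l.h.s.\ of the third inequality decreases.

At a clean epoch every pattern violates (\ref{cond}). Thus, before $\lambda$ is changed,
\begin{equation}\label{clean}
\lambda t+\kappa+\delta R^2<2\mu(\vec a_t)-\nrm{\vec a_t}^2/t\enspace.
\end{equation}
In terms of the new value of $\lambda$ the l.h.s.\ is $\lambda t+\kappa$. By (\ref{hull}) the r.h.s.\ is at most $\gd^2t-N_t$, which gives the second inequality of (\ref{inv}). By (\ref{amgm}) with $A=t$ it is also at most $\beta^2t$ for the new value of $\beta$, which gives the third. The first is unaffected. \qed
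\end{proof}

\begin{theorem}\label{th1}
Whatever the order of presentation, at every moment of the run of the $r$-margitron
\begin{equation}\label{any}
\gd^2-\beta^2\le\xi(1+\delta)R^2/t\enspace.
\end{equation}
The algorithm returns a hyperplane with directional margin at least $(1-\epsilon)\gd$ after
\begin{equation}\label{tc}
t_{\rm c}\le\left\lceil\frac{\xi(1+\delta)}{\epsilon(2-\epsilon)}\,\frac{R^2}{\gd^2}\right\rceil
\end{equation}
updates and at most $30(1+\delta^{-1})(1+\log_2t_{\rm c})$ clean epochs.
\end{theorem}
\begin{proof}
Fix a moment of the run and let $\Delta=\gd^2-\beta^2$. We may assume $\Delta>0$. Set $s=\kappa/\Delta>1$. We must show that $t\le\xi s$, so we may also assume $t>s$. Since $\beta$ never decreases, (\ref{inv}) shows that the value of $\lambda$ used in an earlier update from $\vec a_l$ to $\vec a_{l+1}$ satisfied $\lambda l+\kappa\le\beta^2(l+1)$. Hence (\ref{step}) gives
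\[
N_{l+1}-N_l\le\frac{\kappa}{l+1}-\Delta=\kappa\left(\frac1{l+1}-\frac1s\right)\enspace.
\]
We sum over $\lfloor s\rfloor\le l<t$ and use $N_t\ge0$ and $N_{\lfloor s\rfloor}\le\kappa$. The function $1/x-1/s$ is decreasing and is negative for $x>s$, so
\[
-1\le\sum_{i=\lfloor s\rfloor+1}^{t}\left(\frac1i-\frac1s\right)\le\int_s^t\left(\frac1x-\frac1s\right)dx=\ln\frac ts-\frac ts+1\enspace.
\]
Thus $t/s\le\xi$, which is (\ref{any}).

If (\ref{stop}) holds, then (\ref{any}) gives $f^2\gd^2\le f^2\beta^2+f^2\xi\kappa/t\le\beta^2$, so the returned vector has the required margin. Once $t\ge\xi\kappa/((1-f^2)\gd^2)$, inequality (\ref{any}) gives $\beta^2\ge f^2\gd^2$ and then (\ref{stop}) holds. Since $1-f^2=\epsilon(2-\epsilon)$, the number of updates obeys (\ref{tc}).

It remains to count the clean epochs, which also proves termination. We claim that $G\le15\kappa$ at all times. For $t=1$ we have $G\le\gd^2+R^2+\kappa\le3\kappa$. Let $t\ge2$. Since $\lambda$ never decreases, the value of $G$ at the update from $\vec a_l$ to $\vec a_{l+1}$ was at least $l/t$ times its present value. By (\ref{step}) and $l/(l+1)\ge1/2$,
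\[
N_{l+1}-N_l\le\frac{2\kappa}{l+1}-\frac{G}{2t}\enspace.
\]
There are at least $t/3$ indices $l$ with $\lceil t/2\rceil\le l<t$. Summing over them we get $-\kappa\le2\kappa\ln2-G/6$, and the claim follows. Consequently, while $2^i\le t<2^{i+1}$ we have $0<\gd^2-\lambda\le15\kappa2^{-i}$, and each clean epoch raises $\lambda$ by at least $\delta R^22^{-i-1}$. There are therefore at most $30(1+\delta^{-1})$ clean epochs for each $i$. \qed
\end{proof}

\begin{remark}
Inequality (\ref{any}) confines $\gd^2$ to the computable interval $[\beta^2,\beta^2+\xi\kappa/t]$ at all times. Its proof, a bound on the distance from the optimum followed by a summation over the late steps only, follows the analysis of suffix averaging in \cite{RSS}. There the distance bound comes from the use of (stochastic) subgradients. Here the updating pattern may be any one satisfying (\ref{cond}), and the bound $N_t\le\kappa$ is enforced by the way the threshold moves.
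\end{remark}

\begin{lemma}\label{lem2}
Let $0<\omega\le\pi/(2n)$. For $0\le t\le n$ define
\[
\theta_t\equiv(n-t)\omega\enspace,\qquad A_t\equiv\cos^t\!\omega\,\cos\theta_t\enspace,\qquad W_t\equiv\cos^t\!\omega\,\sin\theta_t\enspace.
\]
For $1\le t\le n$ let $\eta_t$ be as in (\ref{sine}) and $w_t\equiv\sin\omega\,\cos^{t-1}\!\omega\,\cos\theta_t$. All these numbers are non-negative, $\eta_n=W_n=0$, and
\begin{gather}
\eta_t=A_t-A_{t-1}\enspace,\qquad w_t=W_{t-1}-W_t\enspace,\qquad\eta_tA_t=w_tW_t\enspace,\label{trig1}\\
\sum_{t=1}^n(\eta_t^2+w_t^2)=1-A_n^2\enspace.\label{trig2}
\end{gather}
\end{lemma}
\begin{proof}
All the angles lie in $[0,\pi/2]$. The first two identities are the addition formulae for $\theta_{t-1}=\theta_t+\omega$, and the third is immediate. For (\ref{trig2}) note that $\eta_t^2+w_t^2=\cos^{2t-2}\omega-\cos^{2t}\omega$ and $A_n=\cos^n\omega$. \qed
\end{proof}

\begin{theorem}\label{th2}
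The margin $\gamma'\equiv\gamma'(\vec a_T)$ achieved by the sine perceptron satisfies
\begin{equation}\label{B}
\gamma'^{\,2}\ge B(\omega)\equiv R^2-\frac{R^2-\gd^2\sin^2n\omega}{\cos^{2n}\omega}\enspace.
\end{equation}
In particular, for $\omega=\pi/(2n)$
\begin{equation}\label{pi}
\gd^2-\gamma'^{\,2}\le\frac{\pi^2}{4}\,\frac{R^2-\gamma'^{\,2}}{T+1}\enspace.
\end{equation}
\end{theorem}
\begin{proof}
For the analysis we extend (\ref{sine}) to $t=n$. As $\eta_n=0$, we have $\vec a_n=\vec a_T$. We introduce the auxiliary vectors
\[
\vec b_t\equiv\sum_{i=1}^tw_i\,\vec y_{k_i}\enspace,\qquad\vec d_t\equiv A_t\vec a_t-W_t\vec b_t\qquad(0\le t\le n)\enspace.
\]
The third identity of (\ref{trig1}) gives $\vec d_t=A_t\vec a_{t-1}-W_t\vec b_{t-1}$. The first two then give
\begin{equation}\label{dd}
\vec d_t-\vec d_{t-1}=\eta_t\vec a_{t-1}+w_t\vec b_{t-1}=q_t\vec a_{t-1}-p_t\vec d_{t-1}\enspace,
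\end{equation}
where $p_t=w_t/W_{t-1}\in[0,1]$ and $q_t=\eta_t+p_tA_{t-1}\ge0$. The selected pattern satisfies $\vec y_{k_t}\cdot\vec a_{t-1}=\mu(\vec a_{t-1})$ and, like every pattern, $\vec y_{k_t}\cdot\vec d_{t-1}\ge\mu(\vec d_{t-1})$. Therefore
\begin{equation}\label{key}
\vec y_{k_t}\cdot(\vec d_t-\vec d_{t-1})\le q_t\,\mu(\vec a_{t-1})-p_t\,\mu(\vec d_{t-1})\le\mu(\vec d_t)-\mu(\vec d_{t-1})\enspace.
\end{equation}
The last step is (\ref{super}) applied to $\vec d_t=(1-p_t)\vec d_{t-1}+q_t\vec a_{t-1}$.

Let $S_t=\nrm{\vec a_t}^2+\nrm{\vec b_t}^2$. By (\ref{dd}) and (\ref{key})
\begin{align*}
S_t-S_{t-1}&=2\,\vec y_{k_t}\cdot(\eta_t\vec a_{t-1}+w_t\vec b_{t-1})+(\eta_t^2+w_t^2)\nrm{\vec y_{k_t}}^2\\
&\le2\mu(\vec d_t)-2\mu(\vec d_{t-1})+(\eta_t^2+w_t^2)R^2\enspace.
\end{align*}
We sum over $t=1,\dots,n$. Since $\vec d_0=\vec0$ and $\vec d_n=A_n\vec a_T$, (\ref{trig2}) yields
\begin{equation}\label{sum}
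\nrm{\vec a_T}^2+\nrm{\vec b_n}^2\le2A_n\,\mu(\vec a_T)+(1-A_n^2)R^2\enspace.
\end{equation}
By (\ref{gamma}), $\nrm{\vec b_n}\ge\vec u\cdot\vec b_n\ge\gd W_0=\gd\sin n\omega$. Together with (\ref{amgm}) this turns (\ref{sum}) into
\[
\gd^2\sin^2n\omega\le A_n^2\gamma'^{\,2}+(1-A_n^2)R^2\enspace,
\]
which is (\ref{B}). For $n\omega=\pi/2$ it reads $\gd^2-\gamma'^{\,2}\le(1-A_n^2)(R^2-\gamma'^{\,2})$. Now (\ref{pi}) follows from $A_n^2=(1-\sin^2\omega)^n\ge1-n\omega^2$. \qed
\end{proof}

\begin{remark}
The vector $\vec d_t$ is a non-negative combination of earlier weight vectors. Comparing the current iterate with earlier ones is the technique of \cite{SZ}, and moving combinations of them were used in \cite{ZG} to obtain exact last-iterate rates for Lipschitz convex functions. That steps depending on $T$ can make the last iterate optimal in order was shown in \cite{JNN}.
\end{remark}

We now identify the best frequency. Suppose that $n>R^2/\gd^2$ and consider the equation
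\begin{equation}\label{omega}
\frac{\sin n\omega\,\cos T\omega}{\sin\omega}=\frac{R^2}{\gd^2}\enspace.
\end{equation}
Its l.h.s.\ equals $\sum_{j=0}^T\cos2j\omega$, which decreases strictly from $n$ to $1$ as $\omega$ goes from $0$ to $\pi/(2n)$. Hence (\ref{omega}) has a single root $\omega_\star$ in $(0,\pi/(2n))$. At this root
\[
1-\frac{\gd^2}{R^2}\sin^2n\omega_\star=\frac{\cos T\omega_\star-\sin n\omega_\star\sin\omega_\star}{\cos T\omega_\star}=\frac{\cos n\omega_\star\cos\omega_\star}{\cos T\omega_\star}\enspace,
\]
and therefore
\begin{equation}\label{Gamma}
\Gamma_T^2\equiv B(\omega_\star)=R^2\left(1-\frac{\cos\bigl((T+1)\omega_\star\bigr)}{\cos T\omega_\star\,\cos^{2T+1}\omega_\star}\right)\enspace.
\end{equation}
The next lemma shows in particular that this number is positive, and we take $\Gamma_T>0$. For $n\le R^2/\gd^2$ we set $\Gamma_T\equiv0$.

\begin{lemma}\label{lem3}
Given $T$ and $0<\gd<R$, there are numbers $h_t\ge0$ and $s_t>0$ with the following property. For any orthonormal vectors $\vec e_1,\dots,\vec e_n$ the patterns
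\begin{equation}\label{hard}
\vec y_t=\sum_{i<t}h_is_i\,\vec e_i+s_t\,\vec e_t\qquad(t=1,\dots,n)
\end{equation}
have a common length not exceeding $R$ and maximum directional margin exactly $\gd$. Moreover, $\sum_{i=1}^Th_i^2s_i^2=\Gamma_T^2$.
\end{lemma}
\begin{proof}
If $n\le R^2/\gd^2$ take $h_t=0$ and $s_t=\gd\sqrt n$. Otherwise use the notation of Lemma~\ref{lem2} with $\omega=\omega_\star$, and write $c_t=\cos\theta_t>0$. Let $h_t=\tan\omega\tan\theta_t$. For $1\le t\le T$ we have $h_t>0$ and
\[
1-h_t=\frac{c_{t-1}}{c_t\cos\omega}>0\enspace,\qquad1+h_t=\frac{c_{t+1}}{c_t\cos\omega}\enspace.
\]
For $1\le t\le n$ define $P_t$ and $s_t>0$ by the telescoping products
\begin{gather}
P_t\equiv\prod_{i<t}(1-h_i)=\frac{c_0}{c_{t-1}\cos^{t-1}\omega}\enspace,\label{P}\\
s_t^2\equiv R^2\prod_{i<t}(1-h_i^2)=\frac{R^2c_0\,c_t}{c_1\,c_{t-1}\cos^{2t-2}\omega}\enspace.\label{s}
\end{gather}
Since $h_i^2s_i^2=s_i^2-s_{i+1}^2$, every pattern has length $R$ and $\sum_{i\le T}h_i^2s_i^2=R^2-s_n^2$. As $c_n=1$ and $c_{n-1}=\cos\omega$, this is the r.h.s.\ of (\ref{Gamma}).

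To find the maximum margin consider $\vec b=\sum_{t=1}^nw_t\vec y_t$. Using $\sum_{t>i}w_t=W_i$ we get $\vec b\cdot\vec e_i=s_i(w_i+h_iW_i)$, where
\[
w_i+h_iW_i=\sin\omega\,\cos^{i-1}\!\omega\left(c_i+\frac{\sin^2\theta_i}{c_i}\right)=\frac{\sin\omega\,\cos^{i-1}\omega}{c_i}\enspace.
\]
By (\ref{P}) and (\ref{s}) it follows that $s_i\,\vec b\cdot\vec e_i=KP_i$ with $K=R^2\sin\omega/c_1$. By (\ref{omega}), $K=\gd^2W_0$. Since $h_iP_i=P_i-P_{i+1}$ and $P_1=1$, we obtain for every $t$
\[
\vec b\cdot\vec y_t=K\Bigl(\sum_{i<t}h_iP_i+P_t\Bigr)=\gd^2W_0\enspace.
\]
Thus $\vec x=\vec b/W_0$ is a convex combination of the patterns with $\vec x\cdot\vec y_t=\gd^2$ for all $t$, and consequently $\nrm{\vec x}=\gd$. The vector $\vec x$ has margin $\gd$. No unit vector $\vec v$ has more, because $\mu(\vec v)\le\vec v\cdot\vec x\le\gd$. \qed
\end{proof}

\begin{theorem}\label{th3}
Let $0<\gd<R$. The largest margin $\gamma'$ that a single-pattern algorithm with at most $T$ extractions can guarantee, on all training sets with lengths at most $R$ and maximum directional margin $\gd$, is exactly $\Gamma_T$. Whenever $\Gamma_T>0$ it is guaranteed by the sine perceptron with $\omega=\omega_\star$.
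\end{theorem}
\begin{proof}
The last statement is (\ref{B}) with $\omega=\omega_\star$. For the converse we use the resisting oracle argument of \cite{NY}, as in \cite{KS}, on the training set of Lemma~\ref{lem3}. Take any single-pattern algorithm and a space of dimension at least $T+Q+2$. We choose the vectors $\vec e_i$, and the positions of the patterns in the training set, while the algorithm runs. Each $\vec e_i$ will be orthogonal to all vectors scanned before it is chosen.

Suppose that $t\ge0$ distinct patterns have been extracted, that they are $\vec y_1,\dots,\vec y_t$, and that only $\vec e_1,\dots,\vec e_t$ have been chosen. In a scan with $\vec a$ the products with the extracted patterns are determined. By (\ref{hard}) each of $\vec y_{t+1},\dots,\vec y_n$ will have the same product $\sum_{i\le t}h_is_i\,\vec e_i\cdot\vec a$, and we report this value at all the remaining positions. If a new position is extracted, we choose a unit vector $\vec e_{t+1}$ orthogonal to $\vec e_1,\dots,\vec e_t$ and to all vectors scanned so far, and we place $\vec y_{t+1}$ at that position.

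When the algorithm returns a vector $\vec a$ we have $t\le T$. We choose $\vec e_{t+1},\dots,\vec e_n$ in the same way, but also orthogonal to $\vec a$, and fill the remaining positions. All these choices are possible. Indeed, a scanned vector in the span of the extracted patterns lies in the span of the $\vec e_i$ already chosen, so there are never more than $T+Q+1$ linear constraints. All our answers agree with the resulting training set. Since $\vec a\cdot\vec e_n=0$,
\[
\mu(\vec a)\le\vec a\cdot\vec y_n=\vec a\cdot\sum_{i=1}^Th_is_i\,\vec e_i\le\Gamma_T\nrm{\vec a}\enspace,
\]
and so $\gamma'(\vec a)\le\Gamma_T$. \qed
\end{proof}

\begin{theorem}\label{th4}
Let $E\equiv R^2/\gd^2-1$, and let $T_\star$ be the least number of extractions with which a single-pattern algorithm can guarantee the margin $f\gd$, $f=1-\epsilon$. Then $T_\star=\min\{T:\Gamma_T\ge f\gd\}$ and
\begin{equation}\label{Tstar}
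(\arcsin f)^2\,\frac{E}{1-f^2}-1\le T_\star\le\frac{\pi^2}{4}\,\frac{E}{1-f^2}+3\enspace.
\end{equation}
In particular, $T_\star=(\pi^2/8+o(1))\,E/\epsilon$ as $\epsilon\to0$ with $E$ fixed.
\end{theorem}
\begin{proof}
The formula for $T_\star$ restates Theorem~\ref{th3}. The function $(\gd^2-x)/(R^2-x)$ is strictly decreasing on $[0,\gd^2]$. Hence (\ref{pi}) implies $\gamma'\ge f\gd$ as soon as
\begin{equation}\label{budget}
n\ge\frac{\pi^2}{4}\,\frac{R^2-f^2\gd^2}{(1-f^2)\gd^2}=\frac{\pi^2}{4}\left(\frac{E}{1-f^2}+1\right)\enspace.
\end{equation}
This gives the upper bound. For the lower bound let $\Gamma_T\ge f\gd$ and $\alpha=n\omega_\star\in(0,\pi/2)$. We have $\cos^{-2n}\omega_\star=(1+\tan^2\omega_\star)^n\ge1+\alpha^2/n$. By (\ref{B}) and (\ref{Gamma})
\[
1-f^2\ge1-\frac{B(\omega_\star)}{\gd^2}=E\left(\frac1{\cos^{2n}\omega_\star}-1\right)+\frac{\cos^2\alpha}{\cos^{2n}\omega_\star}\ge\frac{E\alpha^2}{n}+\cos^2\alpha\enspace.
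\]
The second term on the right forces $\alpha\ge\arcsin f$. The first then gives $n\ge(\arcsin f)^2E/(1-f^2)$. \qed
\end{proof}

\begin{remark}\label{unknown}
The constant $\pi^2/8$ does not require knowledge of $\gd$. Run the $r$-margitron with accuracy $\sqrt\epsilon$. In $O(\epsilon^{-1/2}R^2/\gd^2)$ updates it yields a number $\beta$ with $(1-\sqrt\epsilon)\gd\le\beta\le\gd$. Then run the sine perceptron with $\omega=\pi/(2n)$, where $n$ is the least integer satisfying (\ref{budget}) with $\beta$ in place of $\gd$. This $n$ also satisfies (\ref{budget}) itself. The margin is therefore at least $(1-\epsilon)\gd$, and the total number of updates is $(1+o(1))T_\star$ as $\epsilon\to0$ with $E$ fixed.
\end{remark}

\begin{remark}\label{incr}
The value $\Gamma_T$ can be approached even if the algorithm only sets a threshold and receives an arbitrary pattern below it. Before the $t$-th update let the threshold rise from $-R\nrm{\vec a_{t-1}}$ in steps of $\sigma>0$, one step per clean epoch. The first pattern received satisfies $\vec a_{t-1}\cdot\vec y_{k_t}\le\mu(\vec a_{t-1})+\sigma$. This adds $q_t\sigma$ to the bounds in (\ref{key}) and $2\sigma\sum_tq_t$ to the r.h.s.\ of (\ref{sum}), a loss which vanishes as $\sigma\to0$. The price is a large number of clean epochs.
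\end{remark}

\section{Comparison with Earlier Bounds}
Our results concern the worst case and we report no experiments. Table~\ref{tab} collects the bounds, two of which need an explanation.

\begin{table}[t]
\centering
\caption{Bounds on the number of updates for margin $(1-\epsilon)\gd$, to leading order as $\epsilon\to0$. Here $E=R^2/\gd^2-1$ and $D$ is the diameter of the training set. The column ``pattern'' says whether any pattern satisfying a condition may be used or the worst one is sought.}
\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline\hline
algorithm & update (\ref{update}) & pattern & needs $\gd$ & updates\\
\hline
ALMA \cite{Gen} & no & any & no & $O(\epsilon^{-2}R^2/\gd^2)$\\
Margitron \cite{PT1} & yes & any & yes & $O(\epsilon^{-1}\ln\epsilon^{-1}R^2/\gd^2)$\\
dynamic margin \cite{PT2} & yes & any & no & $O(\epsilon^{-1}(R/\gd)^{1/\epsilon})$\\
Gilbert \cite{GJ} & no & worst & no & $O(\epsilon^{-1}D^2/\gd^2)$\\
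subgradient \cite{LSB} & no & worst & no & $2\,\epsilon^{-1}D^2/\gd^2$\\
\hline
$r$-margitron & yes & any & no & $1.574(1+\delta)\,\epsilon^{-1}R^2/\gd^2$\\
sine perceptron & no & worst & no & $(\pi^2/8)\,\epsilon^{-1}E$\\
\hline
classical lower bound & & & & $(1/2)\,\epsilon^{-1}E$\\
lower bound (\ref{Tstar}) & & & & $(\pi^2/8)\,\epsilon^{-1}E$\\
\hline
\end{tabular}
\end{table}

The averaged subgradient method of \cite{LSB} minimises a $1$-strongly convex function, with subgradients of length at most $M$, to within $2M^2/(T+1)$ in $T$ steps. For the function $\frac12\nrm{\vec x}^2-\mu(\vec x)$ on the convex hull of the patterns the minimum is $-\gd^2/2$ and one may take $M=D$. By (\ref{amgm}) this gives $\gd^2-\gamma'^{\,2}\le4D^2/(T+1)$. For given $R$ and $\gd$ the value of $D^2$ can be as large as $4(R^2-\gd^2)$. Even with $R^2-\gd^2$ in place of $D^2$ the leading constant would be $2$.

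The classical lower bound, of the type used in \cite{NY,GJ}, comes from the $n$ patterns $f\gd\,\vec e_0+(R^2-f^2\gd^2)^{1/2}\vec e_k$. Their maximum margin is $\gd$ when $n=E/(1-f^2)+1$, and a vector orthogonal to one of $\vec e_1,\dots,\vec e_n$ has margin at most $f\gd$. By Theorem~\ref{th4} this example is asymptotically easier than the worst case by the factor $\pi^2/4$.

Theorem~\ref{th3} concerns deterministic algorithms and guarantees independent of the dimension. It does not restrict cutting-plane methods in a fixed low dimension. Nor does it restrict accelerated methods such as \cite{JST}, each step of which adds a combination of all the patterns and so uses a strictly stronger form of access \cite{KS}.

\section{Conclusions}
With a threshold which rises after every clean epoch, the classical perceptron update attains a fraction $1-\epsilon$ of the unknown maximum margin in $O(\epsilon^{-1}R^2/\gd^2)$ updates, in any order of presentation. This removes the logarithm and the tuning from the guarantee of the Margitron. When the update rule is free, the best margin that can be guaranteed after $T$ single-pattern updates is exactly the number $\Gamma_T$ of (\ref{Gamma}), and the sine perceptron attains it. We have not determined the best leading constant for the classical update itself. For large $R/\gd$ our results place it between $\pi^2/8$ and $\xi/2$.

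\end{document}
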